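# $Q$-Graphs Square the Error of Markov Test Distributions on Binary Channels with Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dual upper bound on the capacity of a finite-state channel can be evaluated with a Markov test distribution or, more generally, with a test distribution on a $Q$-graph. We ask how much accuracy the larger class gains for a given number of nodes. We answer this for symmetric binary channels with one weak, positive tap of interference. These channels are defined by two explicit inequalities. They include the Ising channel with parameter $0<p\le 1/20$, and hard-decision Gaussian channels with a sufficiently weak tap at any noise level. Up to logarithmic factors, the best bound from a Markov graph with $N$ nodes exceeds capacity by $N^{-\alpha}$, and the best bound from a $Q$-graph exceeds it by $N^{-\beta}$. We determine both exponents and show that $\beta>2\alpha$. The graphs attaining $\beta$ use the channel noise as a source of randomness that is hidden from the input.

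**Index Terms**—Dual capacity bound, finite-state channels, Ising channel, $Q$-graphs, quantization dimension.

## I. Introduction

A finite-state channel (FSC) models a link that depends on its past through finitely many states. Its capacity is rarely known. One of the main ways to bound it from above is the dual method [2], in which every test distribution on output sequences yields a bound. The traditional test distributions are Markov [3], [4]. Huleihel, Sabag, Permuter, Kashyap and Shamai [1] proposed the larger class defined on $Q$-graphs [5], and expressed the resulting bounds as dynamic programs (DPs).

The case for the larger class in [1] rests on an example: on the dicode erasure channel, a three-node graph beats the Markov graphs of orders one and two. This leaves a basic question open. *With a budget of $N$ nodes, how close to capacity can each class get?*

We answer this question, up to logarithmic factors, for a two-parameter family of binary channels with weak interference. On the Ising channel with parameter $1/20$, for instance, the gap to capacity decays roughly as

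$$N^{-4.25}\ \text{ for Markov graphs},\qquad N^{-8.50}\ \text{ for general } Q\text{-graphs}.$$

The second exponent is more than twice the first throughout the family. At high accuracy, a $Q$-graph therefore needs fewer than the square root of the number of nodes that a Markov graph needs.

The gain comes from the maximization over inputs in the dual bound. A Markov graph of order $k$ always ignores the interaction between outputs $k+1$ steps apart. The input can correlate those outputs, and so gains an amount *linear* in the ignored interaction. Our graph instead retains a sparse sample of old outputs and reweights it. A counter driven by the channel noise selects the sample. The graph is deterministic, but an input without feedback cannot track the counter. The linear error then averages out, and a *quadratic* error remains.

Section II defines the model. Section III states the results and relates them to earlier work. Section IV constructs the graph, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

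## II. Notation and Model Definition

### A. Notation

Information is measured in nats. We write $x_i^j=(x_i,\dots,x_j)$ and $x^n=x_1^n$, and $|w|$ is the length of a word $w$. The entropy of a $\pm1$-valued variable with mean $\mu$ is $H(\mu)$.

The letter $K$ denotes positive constants that depend only on the channel. The same holds for the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$. A term $O(1)$ is bounded uniformly in the blocklength and the sequences involved, but may depend on the graph and its test distribution.

### B. The channels

Inputs and outputs take values in $\{\pm1\}$, and the state is the previous input. The initial state $x_0$ is arbitrary, and there is no feedback. The channel law is

$$W_{x^n}(y^n)=\prod_{t=1}^n\frac{1+y_t(ax_t+bx_{t-1})}{2}.$$

Every transition law $P(y_t|x_t,x_{t-1})$ that is invariant under a global change of sign has this form. We take $0<b<a$ and $a+b\le1$, and define

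$$\gamma=\frac ba,\qquad m=\frac1{1-\gamma},\qquad \kappa=\frac{H(a-b)-H(a+b)}2,\qquad J=\frac{\kappa}{a^2}.$$

**Definition 1.** The channel has *weak interference* if $\gamma\le a/16$ and $J\le a^2/8$.

We assume weak interference throughout. It implies $\gamma m\le1/15$ and $0<Jm\le 2a/15$.

## III. Main Results

### A. The dual bound on a $Q$-graph

A $Q$-graph is a finite, strongly connected directed graph in which each node $q$ has one outgoing edge for each output $y$, leading to a node $\phi(q,y)$. An initial node $q_0$ and positive probabilities $R(y|q)$ define

$$R_n(y^n)=\prod_{t=1}^nR(y_t|q_{t-1}),\qquad q_t=\phi(q_{t-1},y_t).$$

The capacity $\mathsf C$ is at most

$$\mathsf U(R)=\limsup_{n\to\infty}\frac1n\max_{x^n}D(W_{x^n}\|R_n).$$

The graph and the channel are *jointly indecomposable* [1, Def. 2] if, for some $n$ and every $x^n$, some pair of final state and final node has positive probability from every initial pair. In that case $\mathsf U(R)$ is the DP bound of [1, Thms. 3 and 4].

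Let $\mathsf U_N$ be the infimum of $\mathsf U(R)$ over all test distributions on $Q$-graphs with at most $N$ nodes. Let $\mathsf U^{\rm Mar}_k$ be the infimum on the Markov graph of order $k$, whose $2^k$ nodes record the last $k$ outputs.

### B. The optimal output distribution

For a word $y^n$, put

$$v_t=\sum_{i=1}^t(-\gamma)^{t-i}y_i,\qquad \mathcal E(y^n)=J\sum_{t=1}^ny_tv_{t-1}=J\sum_{i<t}(-\gamma)^{t-i-1}y_iy_t .$$

This is the energy of a spin chain with exponentially decaying couplings, of the type studied by Kac and Baker [6]. For $0\le\theta\le1$, define

$$Z_n(\theta)=\sum_{y^n}e^{\theta\mathcal E(y^n)},\qquad \Lambda(\theta)=\lim_{n\to\infty}\frac1n\ln Z_n(\theta),\qquad R_n^*=\frac{e^{\mathcal E}}{Z_n(1)} .$$

We abbreviate $\Lambda=\Lambda(1)$, and write $\mathbb E^*$ for expectation under $R_n^*$.

For all words $w,w'$ we have $|\mathcal E(ww')-\mathcal E(w)-\mathcal E(w')|\le Jm^2$. By Fekete's lemma, the limit above exists and

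$$Z_n(\theta)\asymp e^{n\Lambda(\theta)}.\tag{1}$$

For the same reason, for any interval $I$ and any conditioning on outputs outside $I$,

$$R_n^*(Y_I=w\mid\cdot)\asymp e^{\mathcal E(w)-|w|\Lambda}.\tag{2}$$

Since $1-\gamma m\le|v_t|\le m$ for $t\ge1$, repeatedly summing out the last symbol gives

$$\ln\big(2\cosh(\theta J(1-\gamma m))\big)\le\Lambda(\theta)\le\ln\big(2\cosh(\theta Jm)\big).\tag{3}$$

The first theorem supplies the reference point from which the gaps are measured.

**Theorem 1.** *Under weak interference,*

$$\mathsf C=\Lambda-\frac{H(a+b)+H(a-b)}2-\kappa\gamma .$$

*Moreover, $R_n^*$ is the output of an input distribution. For every positive $R_n$ and every $x^n$,*

$$D(W_{x^n}\|R_n)=n\mathsf C+\mathbb E\Big[\ln\frac{R_n^*(Y^n)}{R_n(Y^n)}\,\Big|\,x^n\Big]+O(1).\tag{4}$$

The proof is in Appendix A.

### C. The two rates of convergence

**Theorem 2 (Markov graphs).** *Under weak interference, for all $k\ge1$,*

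$$\gamma^k/k\ \lesssim\ \mathsf U_k^{\rm Mar}-\mathsf C\ \le\ 2Jm\gamma^k .$$

In terms of the number of nodes $N=2^k$, the exponent is

$$\alpha=\log_2(1/\gamma).$$

For general graphs, let $s\in(0,1)$ and $\beta$ be defined by

$$\Lambda(s)-s\Lambda+2s\ln\gamma=0,\qquad \beta=\frac{1-s}{s}.\tag{5}$$

The root exists and is unique. Indeed, $\Lambda(\cdot)$ is $Jm$-Lipschitz and $Jm<\ln2\le\Lambda$, so the left side decreases strictly from $\ln 2$ to $2\ln\gamma$ on $[0,1]$.

**Theorem 3 ($Q$-graphs).** *Under weak interference, $\beta>2\alpha$, and for all sufficiently large $N$,*

$$N^{-\beta}\ \lesssim\ \mathsf U_N-\mathsf C\ \lesssim\ N^{-\beta}(\ln N)^{3\beta+7}.$$

*The upper bound is attained by graphs that are jointly indecomposable with the channel.*

In particular, no finite $Q$-graph gives the exact capacity of these channels. Theorem 2 is proved in Appendix B. The lower bound in Theorem 3 and the inequality $\beta>2\alpha$ are proved in Appendix C. The upper bound is the subject of Section IV.

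To our knowledge, no earlier work determines a decay exponent for the best $N$-node dual bound. The bounds of [1] for particular channels were improved through delayed feedback in [7]. Mohanan [8] expands Markov dual bounds of fixed order in a small erasure probability. Marzen and Crutchfield [9] use fractal dimensions to bound the number of features needed to predict a given source, a problem with no maximization over inputs.

Several of our tools are borrowed. Theorem 1 follows Muroga's method of inverting the channel matrix [10], which was applied to FSCs in [11], [12]. Equation (5) has the form of the known formula for quantization dimension, and our stopping-time argument comes from that theory [13]. Reweighting a sample to remove bias is due to Horvitz and Thompson [14]. Finite-memory machines that draw randomness from i.i.d. observations appear in [15], [16]. In our problem an adversary selects the law of the observations and, on the Ising channel, can switch the noise off altogether.

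## IV. A $Q$-Graph with a Hidden Counter

### A. From edge weights to test distributions

It suffices to design unnormalized edge weights.

**Lemma 1.** *Give the edges of a $Q$-graph real weights $e(q,y)$, and let $\hat{\mathcal E}(y^n)=\sum_te(q_{t-1},y_t)$. Some test distribution $R$ on this graph satisfies*

$$\mathsf U(R)-\mathsf C\le\limsup_n\frac1n\max_{x^n}\mathbb E[\mathcal E-\hat{\mathcal E}\mid x^n]+\limsup_n\frac1n\ln\mathbb E^*e^{\hat{\mathcal E}-\mathcal E}.$$

*Proof.* The matrix with entries $\sum_{y:\phi(q,y)=q'}\exp e(q,y)$ is irreducible. Let $\exp\hat\Lambda$ be its Perron eigenvalue and $\psi>0$ its right eigenvector. Set

$$R(y|q)=\exp\big(e(q,y)-\hat\Lambda\big)\,\psi(\phi(q,y))/\psi(q).$$

Then $\ln R_n=\hat{\mathcal E}-n\hat\Lambda+O(1)$, and the second limit in the lemma equals $\hat\Lambda-\Lambda$. Now apply (4). ∎

### B. The dictionary

Define the importance of a word as

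$$\omega(w)=\gamma^{2|w|}e^{\mathcal E(w)-|w|\Lambda}.$$

Up to constants, this is the probability of $w$ times the squared error in $v_t$ when only the suffix $w$ is known. For small $\tau>0$, let $\mathcal W=\{w:\omega(w)>\tau\}$. Let $\Gamma$ consist of the words outside $\mathcal W$ whose proper prefixes all lie in $\mathcal W$.

**Lemma 2.** *The set $\mathcal W$ is closed under taking contiguous subwords, and $|\mathcal W|+1=|\Gamma|\asymp\tau^{-s}$. Every $w\in\Gamma$ has $\omega(w)\asymp\tau$ and $|w|\asymp\ln(1/\tau)$.*

*Proof.* Adding a symbol at either end of a word changes $\mathcal E$ by at most $Jm$. It therefore multiplies $\omega$ by a factor in $[\gamma^2e^{-Jm-\Lambda},\gamma^2]$. This gives the closure property and the estimates for $w\in\Gamma$. It also shows that $\mathcal W$ and $\Gamma$ are the internal nodes and the leaves of a finite full binary tree.

By (1) and (5), $\sum_{|w|=n}\omega(w)^s\asymp1$ for every $n$. Take $n$ large and split each word after its prefix in $\Gamma$. Since $\omega(ww')\asymp\omega(w)\omega(w')$, we obtain $\sum_{w\in\Gamma}\omega(w)^s\asymp1$. Hence $|\Gamma|\asymp\tau^{-s}$. ∎

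### C. The graph

Let $d+1$ be the smallest length of a word in $\Gamma$, and set

$$L=\lceil3\ln(1/\tau)\rceil,\quad M=2L+1,\quad T=L^5,\quad \bar\xi=Jm\gamma^{d},\quad\eta=MT\bar\xi .$$

For small $\tau$, the words of $\Gamma$ have lengths between $2$ and $L$, and $\gamma^L\le(2/3)^L\le\tau$. By Lemma 2, $\bar\xi$ and $\eta$ tend to zero faster than any power of $1/L$.

Extend the output sequence by $y_t=+1$ for $t\le0$. The node at time $t$ has four components.

1. **Context.** This is the longest suffix $w_t$ of the output that belongs to $\mathcal W$.
2. **Run length.** This is the length of the current run of equal outputs, capped at $L$. Let $r_t=1$ if it equals $L$, which we call a *reset*, and $r_t=0$ otherwise.
3. **Counter.** Set $c_t=1$ if $r_t=1$. Otherwise set $c_t=c_{t-1}+(3+y_t)/2 \bmod M$. Call time $i$ *marked* if $c_{i-1}=0$.
4. **Register.** This holds $(y_i,t-i)$ if some $i\in(t-L,t]$ is marked, and is empty otherwise.

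If $c_{i-1}=0$, then $c_{i-1+j}\in\{1,\dots,2j\}$ for $1\le j\le L$. Marked times are thus more than $L$ apart, so one register suffices. By Lemma 2, $w_t$ is a suffix of $w_{t-1}y_t$. The node at time $t$ is therefore a function of the previous node and $y_t$. We keep only the nodes reachable from the initial one.

The edge taken at time $t$ has weight

$$Jy_t\sum_{j=1}^{|w_{t-1}|}(-\gamma)^{j-1}y_{t-j}\;+\;MJy_t\!\!\sum_{j=|w_{t-1}|+1}^{L}\!\!\mathbb 1\{t-j\text{ marked}\}(-\gamma)^{j-1}y_{t-j}\;+\;\eta r_t .\tag{6}$$

The first term accounts exactly for the outputs in the context. The second estimates the contribution of older outputs from the register. The third penalizes inputs that make the counter predictable by causing resets.

**Lemma 3.** *For all sufficiently small $\tau$:*

1. *The graph is strongly connected, is jointly indecomposable with the channel, and has at most $KL^3\tau^{-s}$ nodes.*
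2. *For every $x^n$, $\ \mathbb E[\mathcal E-\hat{\mathcal E}\mid x^n]\le2n\tau+O(1)$.*
3. *$\ln\mathbb E^*e^{\hat{\mathcal E}-\mathcal E}\le KnL^7\tau^{1-s}+O(1)$.*

The proof is in Appendix D. Given a large $N$, choose $\tau^{-s}\asymp N/(\ln N)^3$ so that the graph has at most $N$ nodes. Lemmas 1 and 3 give

$$\mathsf U_N-\mathsf C\lesssim L^7(\tau^{-s})^{-\beta}\asymp N^{-\beta}(\ln N)^{3\beta+7}.$$

This is the upper bound in Theorem 3.

## V. Examples

### A. The Ising channel

Here $y_t=x_{t-1}$ with probability $p$, and $y_t=x_t$ otherwise [17]. Bounds on the capacity for general $p$ appear in [18], [19]. We have $a=1-p$, $b=p$ and $J=H(1-2p)/(2(1-p)^2)$.

The ratios $\gamma/a$ and $J/a^2$ increase with $p$. At $p=1/20$ they are below $0.056$ and $0.122$, respectively. The theorems therefore hold for $0<p\le1/20$, with $\alpha=\log_2\frac{1-p}p$. At $p=1/20$ we have $\alpha=\log_219\approx4.248$, and (3) and (5) give $8.50<\beta<8.51$.

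### B. The hard-decision Gaussian channel

Let $y_t=\operatorname{sign}(x_t+gx_{t-1}+\sigma G_t)$, where $0<g<1$ and the $G_t$ are independent standard Gaussian variables. With $\Phi$ the Gaussian distribution function,

$$a\pm b=2\Phi\big((1\pm g)/\sigma\big)-1 .$$

Both $\gamma$ and $J$ tend to zero, while $a$ stays bounded away from zero, if $g\to0$ with $\sigma$ fixed or if $\sigma\to0$ with $g$ fixed. The theorems thus apply at every noise level when the tap is weak enough, and to every tap $0<g<1$ when the noise is low enough.

## VI. Conclusions

For symmetric binary channels with weak interference, we determined how the dual bound approaches capacity as the graph grows. General $Q$-graphs more than double the exponent of Markov graphs. The lower bound in Theorem 3 uses only the input of Theorem 1, so the maximization over all inputs costs a well-designed graph only logarithmic factors.

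The results do not cover the Ising channel at $p=1/2$ or the other examples in [1]. Determining their exponents remains open, as does removing the logarithmic factors.

## Appendix A: The Capacity — Proof of Theorem 1

The outputs are independent given the input, and a telescoping sum gives $\mathbb E[v_t|x^n]=a(x_t-(-\gamma)^tx_0)$. Hence

$$\mathbb E[\mathcal E(Y^n)|x^n]=\kappa\sum_{t=1}^nx_tx_{t-1}+n\kappa\gamma-Ja\sum_{t=1}^n(-\gamma)^{t-1}x_0\,\mathbb E[Y_t|x^n].\tag{7}$$

The last sum is bounded. The entropy of $Y_t$ given the input is

$$\tfrac12\big(H(a+b)+H(a-b)\big)-\kappa x_tx_{t-1}.\tag{8}$$

The terms $x_tx_{t-1}$ therefore cancel in $D(W_{x^n}\|R^*_n)$. By (1), this divergence equals $n\mathsf C'+O(1)$, where $\mathsf C'$ is the expression in the theorem. The dual bound gives $\mathsf C\le\mathsf C'$.

The next lemma provides an input with output $R_n^*$. Its mutual information is the average of $D(W_{x^n}\|R_n^*)$, which is $n\mathsf C'+O(1)$. The channel is indecomposable, so $\mathsf C=\lim\frac1n\max I(X^n;Y^n|x_0)$ [20, Sec. 4.6]. Thus $\mathsf C=\mathsf C'$, and (4) follows.

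**Lemma 4.** *There are positive input distributions $P_n(\cdot|x_0)$ with output $R_n^*$ such that $P_n(-x^n|-x_0)=P_n(x^n|x_0)$ and*

$$P_{n+n'}(x^{n+n'}|x_0)\asymp P_n(x^n|x_0)\,P_{n'}(x_{n+1}^{n+n'}|x_n).\tag{9}$$

*Proof.* Define

$$V(x^n|y^n)=\prod_{t=1}^n\frac{a-bx_tx_{t-1}+x_ty_t}{2a}.$$

Suppose the true input is $\tilde x^n$, with $\tilde x_0=x_0$. If $\tilde x_{t-1}=x_{t-1}$, the $t$th factor has mean $\mathbb 1\{\tilde x_t=x_t\}$. Considering the first disagreement shows that $\mathbb E[V(x^n|Y^n)\mid\tilde x^n]=\mathbb 1\{\tilde x^n=x^n\}$. So $V$ is the inverse of the square channel matrix. Consequently,

$$P_n(x^n|x_0)=\sum_{y^n}R_n^*(y^n)V(x^n|y^n)$$

has total mass one, has output $R_n^*$, and has the stated symmetry. It remains to prove positivity and (9).

Fix the input word and let $z_t=a-bx_tx_{t-1}\in[a-b,1]$. For a function $f$ on $[-m,m]$, put

$$\mathcal L_tf=\frac{(1+z_t)f_+-(1-z_t)f_-}{2a},\qquad f_\pm(v)=e^{\pm Jx_tv}f(\pm x_t-\gamma v).$$

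Since $v_t=y_t-\gamma v_{t-1}$, we have

$$P_n(x^n|x_0)=(\mathcal L_1\cdots\mathcal L_n1)(0)/Z_n(1).$$

Let $\mathcal K_\lambda$ be the set of positive $C^1$ functions with $|f'|\le\lambda f$. Take $\lambda=a/3$ and $\lambda'=0.3332a<\lambda$. We claim that $\mathcal L_t$ maps $\mathcal K_\lambda$ into $\mathcal K_{\lambda'}$. For $f\in\mathcal K_\lambda$, the inequality $\frac{1-z}{1+z}\le e^{-2z}$ gives

$$\frac{(1-z_t)f_-}{(1+z_t)f_+}\le e^{-2(a-b-Jm-\lambda)}\le e^{-0.94a},$$

because $1-\frac1{16}-\frac2{15}-\frac13>0.47$. Hence $\mathcal L_tf>0$. Next, $|f_\pm'|\le(J+\gamma\lambda)f_\pm\le\frac{7a^2}{48}f_\pm$. Using $\coth u\le 1/u+u/3$, we get

$$\frac{|(\mathcal L_tf)'|}{\mathcal L_tf}\le\frac{7a^2}{48}\coth(0.47a)\le\frac{7a}{48}\Big(\frac1{0.47}+\frac{0.47}3\Big)<\lambda'.$$

This proves the claim, and with it the positivity of $P_n$.

For (9), let $F=\mathcal L_{n+1}\cdots\mathcal L_{n+n'}1\in\mathcal K_{\lambda'}$. The functions

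$$F-(1-\lambda'/\lambda)e^{-\lambda m}F(0)\qquad\text{and}\qquad2e^{\lambda m}F(0)-F$$

are both at least $(\lambda'/\lambda)F$, so both lie in $\mathcal K_\lambda$. Their images under $\mathcal L_1\cdots\mathcal L_n$ are therefore positive. By linearity,

$$(\mathcal L_1\cdots\mathcal L_nF)(0)\asymp F(0)\,(\mathcal L_1\cdots\mathcal L_n1)(0).$$

Together with (1), this is (9). ∎

Averaging (4) over $P_n$ also gives, for every test distribution,

$$\mathsf U(R)-\mathsf C\ge\limsup_n\frac1nD(R_n^*\|R_n).\tag{10}$$

## Appendix B: Markov Graphs — Proof of Theorem 2

For the upper bound, keep the pairs at distance at most $k$ in $\mathcal E$. Then $|\hat{\mathcal E}-\mathcal E|\le nJm\gamma^k+O(1)$, and Lemma 1 applies.

For the lower bound, fix $R$ of order $k$, and write $\mathsf U=\mathsf U(R)=\mathsf C+\varepsilon$.

**The slack in the Bellman inequality.** For $t\ge k+1$, define

$$g(x_{t-k-1}^t)=-H(ax_t+bx_{t-1})-\mathbb E\big[\ln R(Y_t|Y_{t-k}^{t-1})\mid x^n\big].$$

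Then $D(W_{x^n}\|R_n)=\sum_{t=k+1}^ng(x_{t-k-1}^t)+O(1)$. So $\mathsf U$ is the largest mean of $g$ along a cycle of the de Bruijn graph on $\{\pm1\}^{k+1}$.

Let $h(z)$ be the supremum of $\sum(g-\mathsf U)$ over finite paths starting at $z$. It is finite, and

$$\delta(x_{t-k-1}^t):=\mathsf U-g(x_{t-k-1}^t)+h(x_{t-k-1}^{t-1})-h(x_{t-k}^t)\ge0 .$$

Summing over $t$,

$$\Delta_n:=\sum_{t=k+1}^n\delta(x_{t-k-1}^t)=(n-k)\mathsf U-\sum_{t=k+1}^ng(x_{t-k-1}^t)+h(x_0^k)-h(x_{n-k}^n).\tag{11}$$

Let $X_0$ be uniform and draw $X^n$ from $P_n(\cdot|X_0)$. By (9) and the sign symmetry, uniformly in $k$, $t$ and $n$,

$$\Pr[X_{t-k-1}^t=u_0^{k+1}]\asymp\pi(u):=P_{k+1}(u_1^{k+1}|u_0).$$

By (4), the mean of $D(W_{X^n}\|R_n)$ is at least $n\mathsf C-O(1)$. So (11) gives $\mathbb E\Delta_n\le n\varepsilon+O(1)$. Letting $n\to\infty$ yields $\sum_u\pi(u)\delta(u)\lesssim\varepsilon$. Consequently, for every $n>k$,

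$$\mathbb E\Delta_n\lesssim n\varepsilon.\tag{12}$$

**Two inputs that the graph cannot distinguish.** Take $n=3k+4$, and split time into five blocks of lengths $k+1,1,k,1,k+1$. The single sites are $i=k+2$ and $j=2k+3$. Let $X_0$ and $S$ be independent uniform signs, and define two input laws $P^+$ and $P^-$ as follows.

- Draw the first, third and fifth blocks from the distributions of Lemma 4, given the preceding input.
- Draw $X_i$ with mean $(S(a-b)-bX_{i-1})/a$.
- Draw $X_j$ with mean $(\pm S(a-b)-bX_{j-1})/a$.

These means lie in $[-1,1]$. Given $S$, the five output blocks are independent of each other and of $X_0$. The first, third and fifth have the corresponding laws $R^*$, while $Y_i$ and $Y_j$ have means $S(a-b)$ and $\pm S(a-b)$.

Four applications of (9) give $P^\pm\lesssim P_n$. Since $\Delta_n\ge0$, it follows from (12) that

$$|\mathbb E^+\Delta_n-\mathbb E^-\Delta_n|\lesssim k\varepsilon.\tag{13}$$

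We now compute this difference from (11).

- The terms in $h$ have equal means under the two laws. The first block has the same law under both. So does the last, because $X_j$ is uniform by sign symmetry.
- The terms in $\ln R$ have equal means, because no $k+1$ consecutive outputs include both $Y_i$ and $Y_j$.
- Only the entropy terms (8) remain. The last sum in (7) has mean zero, since $Y^n$ is independent of $X_0$. The terms of (7) with $t\le k$ agree under the two laws. The entropy terms therefore differ, in absolute value, by $|\mathbb E^+\mathcal E-\mathbb E^-\mathcal E|$.

The only pair of outputs whose correlation differs is $(Y_i,Y_j)$. The left side of (13) thus equals $2J(a-b)^2\gamma^k$, and $\varepsilon\gtrsim\gamma^k/k$. ∎

## Appendix C: Arbitrary Graphs — Lower Bound in Theorem 3

Under $R_n^*$, the conditional mean of $Y_t$ given $Y^{t-1}$ is $\tanh\varphi_t(v_{t-1})$, where

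$$\varphi_t(v)=Jv+\frac12\ln\frac{F_t(1-\gamma v)}{F_t(-1-\gamma v)},\qquad F_t(v)=\sum_{y_{t+1}^n}\exp\Big(\mathcal E(y_{t+1}^n)+Jv\sum_{i>t}(-\gamma)^{i-t-1}y_i\Big).$$

Since $|(\ln F_t)'|\le Jm$, we have $|\varphi_t|\le2Jm$ and $\varphi_t'\ge J(1-\gamma m)$ on $[-m,m]$. The derivative of $\tanh\varphi_t$ is thus bounded below by a positive constant.

A graph with $N$ nodes offers at most $N$ values for this conditional mean. Project them onto the range of $\tanh\varphi_t$, and let $A_t\subset[-m,m]$ be the set of their preimages. The chain rule and Pinsker's inequality give

$$D(R_n^*\|R_n)\gtrsim\sum_{t=1}^n\mathbb E^*\operatorname{dist}(v_{t-1},A_t)^2,\qquad|A_t|\le N.\tag{14}$$

Choose $\tau\asymp N^{-1/s}$ so that $|\Gamma|\ge2N$. Reverse the words of $\Gamma$, which leaves $\omega$ unchanged. None of the resulting words is a suffix of another. For each of them, let $v(w)$ be the value of $v_{|w|}$ on $w$, and let $I_w$ be the interval with center $v(w)$ and radius $2m\gamma^{|w|}$.

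These intervals are disjoint. To see this, suppose two words first differ at the $j$th position from the end. Their intervals lie inside those of their suffixes of length $j$. The latter have centers $2\gamma^{j-1}$ apart and radius $2m\gamma^j<\gamma^{j-1}$.

At least $N$ of the intervals therefore miss $A_t$. If $Y^{t-1}$ ends with the word $w$ of such an interval, then $|v_{t-1}-v(w)|\le m\gamma^{|w|}$, so $\operatorname{dist}(v_{t-1},A_t)\ge m\gamma^{|w|}$. By (2), this word contributes $\gtrsim\omega(w)\asymp\tau$ to the $t$th term of (14), once $t$ exceeds all the word lengths. Now (10) gives

$$\mathsf U(R)-\mathsf C\gtrsim N\tau\asymp N^{-\beta}.$$

Finally, $\Lambda(\cdot)$ is convex. By (3), it has right derivative zero at $0$, and $\Lambda(1)>\Lambda(0)=\ln2$. It is therefore not affine on $[0,1]$, and $\Lambda(s)<(1-s)\ln2+s\Lambda$. Substituting into (5) gives $2s\ln(1/\gamma)<(1-s)\ln2$, which is $\beta>2\alpha$. ∎

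## Appendix D: The Hidden Counter — Proof of Lemma 3

### A. Preliminaries

Given an input, call time $t$ *noisy* if $|ax_t+bx_{t-1}|<1$. At a noisy time, both outputs have probability at least $1/K$. A time is not noisy only if $a+b=1$ and $x_t=x_{t-1}$, in which case $y_t=x_t$. This gives the first of two facts.

**Fact 1.** Any $L$ consecutive times either include a noisy time or end in a reset with probability one.

**Fact 2.** Suppose the $Y_t$ are independent signs, and at least $L^4$ of them take each value with probability at least $1/K$. For small $\tau$ and every residue $j$,

$$\Big|M\Pr\Big[\sum_t\frac{3+Y_t}2\equiv j \bmod M\Big]-1\Big|\le\tau .$$

Indeed, at every nonzero frequency modulo $M$, each of those $L^4$ summands has a Fourier coefficient of modulus at most $1-1/(KM^2)$. The left side is thus at most $Me^{-L^2/K}\le\tau$.

Let $d_i$ be the length of the longest word of $\mathcal W$ that starts at position $i$ of the output. By Lemma 2, $y_i$ lies in the context $w_{i+j-1}$ exactly when $j\le d_i$. Define

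$$\xi_i=Jy_i\sum_{j=d_i+1}^L(-\gamma)^{j-1}y_{i+j},\qquad\zeta_i=\big(M\mathbb 1\{c_{i-1}=0\}-1\big)\xi_i .$$

The variable $\xi_i$ depends only on $y_i^{i+L}$, and $|\xi_i|\le Jm\gamma^{d_i}\le\bar\xi\le1$. Grouping the pairs in (6) by their earlier member gives

$$\Big|\hat{\mathcal E}-\mathcal E-\sum_{i=T+L+1}^{n-L}(\zeta_i+\eta r_i)\Big|\le n\tau+O(1),\tag{15}$$

where $n\tau$ covers the pairs at distance greater than $L$.

Split $I_i=[i-T,i-1]$ into $L^4$ blocks of length $L$, and set

$$\tilde c_i=c_{i-T-1}+\sum_{t\in I_i}\frac{3+y_t}2\bmod M .$$

Then $\tilde c_i=c_{i-1}$ unless a reset occurs in $I_i$.

### B. Every input (part 2)

Fix $x^n$. We claim that

$$\big|M\Pr[c_{i-1}=0]-1\big|\le\tau+M\sum_{t\in I_i}\mathbb Er_t .$$

If every block of $I_i$ has a noisy time, this follows from Fact 2 applied to $\tilde c_i$. Otherwise, Fact 1 shows that the right side is at least $M$.

Given the input, $c_{i-1}$ and $\xi_i$ depend on disjoint sets of independent outputs. This is where the absence of feedback is used. Hence

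$$|\mathbb E\zeta_i|\le\tau+M\bar\xi\sum_{t\in I_i}\mathbb Er_t .$$

Each $t$ lies in at most $T$ of the intervals $I_i$, so

$$\sum_i|\mathbb E\zeta_i|\le n\tau+\eta\sum_{t=1}^n\mathbb Er_t.$$

The terms $\eta r_i$ in (15) offset the last sum, up to $O(1)$. This proves part 2.

### C. The normalization (part 3)

We now work under $R_n^*$. Let $\mathbb E_i$ denote expectation given $Y^{i-T-L-1}$, and put $V_i=\zeta_i+\eta r_i$. By (2),

$$\mathbb E_ir_t\lesssim e^{(Jm-\Lambda)L}\le(2/3)^L\le\tau\qquad(i-T\le t\le i).\tag{16}$$

**First moment.** Let $F$ consist of the last time in each block of $I_i$. Condition on all outputs outside $F$. This fixes $\xi_i$ and $c_{i-T-1}$.

The conditional law of $Y_F$ is proportional to the exponential of two sums. One is linear, with coefficients at most $2Jm$ in absolute value. The other consists of the pair terms within $F$, and its absolute value is at most $L^4Jm\gamma^{L-1}\lesssim L^4\tau$. The law is therefore within a factor $1\pm KL^4\tau$, pointwise, of a product law to which Fact 2 applies. It follows that

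$$\big|\mathbb E_i\big[(M\mathbb 1\{\tilde c_i=0\}-1)\xi_i\big]\big|\lesssim L^4\tau .$$

Replacing $\tilde c_i$ by $c_{i-1}$ changes the variable in brackets by at most $M\sum_{t\in I_i}r_t$. With (16), we obtain

$$|\mathbb E_iV_i|\lesssim L^6\tau .$$

**Second moment.** The word $Y_i^{i+d_i}$ belongs to $\Gamma$. By (2) and Lemma 2,

$$\mathbb E_i\xi_i^2\lesssim\sum_{w\in\Gamma}\omega(w)\asymp\tau^{1-s}.$$

Together with (16), this gives $\mathbb E_iV_i^2\lesssim L^2\tau^{1-s}$.

**Exponential moment.** Let $B=T+2L+1$. For small $\tau$ we have $B|V_i|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E_ie^{BV_i}\le\exp(KL^{12}\tau^{1-s}).$$

The variables $V_{i-B},V_{i-2B},\dots$ are functions of $Y^{i-T-L-1}$. These bounds therefore multiply along each residue class modulo $B$. Hölder's inequality over the $B$ classes gives

$$\ln\mathbb E^*e^{\sum_iV_i}\le\frac1B\sum_{j=1}^B\ln\mathbb E^*e^{B\sum_{i\equiv j}V_i}\le\frac nB\,KL^{12}\tau^{1-s}\le KnL^7\tau^{1-s}.$$

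Part 3 now follows from (15).

### D. Structure of the graph (part 1)

There are at most $|\mathcal W|\cdot L\cdot M\cdot(2L+1)\lesssim L^3\tau^{-s}$ nodes.

The remaining claims use a merging property, which is immediate from the definitions. If two walks have the same counter at time $t$ and read the same outputs after time $t-L$, then they are at the same node from time $t+L$ onward. In particular, $2L$ outputs equal to $+1$ lead from any node to the initial node. The graph is thus strongly connected.

For joint indecomposability, take $n=T+2L+1$, fix $x^n$, and let $I=[L+2,L+1+T]$. The final channel state is $x_n$. The law of $Y_2^n$ does not depend on the initial state, and $Y_2^n$ determines the resets in $I$.

Suppose some $y_2^n$ of positive probability produces a reset in $I$. By the merging property, this word brings all initial pairs to a common node.

Otherwise, no reset can occur in $I$, and by Fact 1 each of its $L^4$ blocks of length $L$ has a noisy time. Select one noisy time in each of the first $M$ blocks. Fix all other outputs in $y_2^n$ at values of positive probability. From any initial pair and any possible $y_1$, the $M$ selected outputs can be chosen so that the counter is $0$ at the end of $I$. The merging property again gives a common final node. ∎
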